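# HOW RELAXATION MOVES THE LIMIT OF A TWO-STEP VISCOSITY METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Razani and Yazdi follow each viscosity step of size $\alpha_n$ by a relaxation step of size $\beta_n$. In a Hilbert space the second step has no effect on the limit. We determine its effect in Banach spaces, for one nonexpansive mapping with a fixed point, a $\rho$-contraction $f$, steps $\alpha_n\to0$ whose reciprocals have bounded increments, and $\beta_n\to\beta\in[0,1)$. The values of $\beta$ that give convergence form a relatively closed set, and every such set occurs in $\ell_1^3$. The limit $q_\beta$, where it exists, is independent of $\beta$ for all data if and only if the space is smooth. Whenever $q_0$ and $q_\beta$ exist, $\|q_\beta-q_0\|\le\beta^2\|f(q_0)-q_0\|/(1-\rho)$, and one mapping of $\ell_\infty^3$ gives equality for every $\beta$. This bound comes from an explicit family of inequalities. For constant $f$, that family describes, up to closure, all possible distances among the anchor and finitely many limits.

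KEYWORDS: Nonexpansive mapping; Viscosity approximation; Relaxation; Smooth Banach space; Optimal transport.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$, and $S:C\to C$ is nonexpansive with $Fix(S)\ne\emptyset$. The mapping $f:C\to C$ is a contraction with coefficient $\rho\in[0,1)$. If $f$ is constant, its value $u$ is called the anchor. The space $X$ is smooth if its norm is Gâteaux differentiable away from $0$.

The viscosity method of Moudafi [8] is
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n. \tag{1.1}$$
For constant $f$ it is Halpern's iteration. Xu [14] proved its strong convergence in uniformly smooth spaces, under suitable conditions on $\{\alpha_n\}$. The underlying theorem on the implicit scheme with constant $f$ is due to Reich [10].

In a Hilbert space, Tian [11] studied
$$x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_n\mu F)Sx_n, \tag{1.2}$$
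with $g$ a contraction and $F$ Lipschitzian and strongly monotone. Under his restrictions on $\gamma$ and $\mu$, this is (1.1) for the contraction $f=\gamma g+(I-\mu F)S$; compare [1]. Razani and Yazdi [9] added a relaxation step. For a single mapping their method therefore reads
$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)Sx_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nSy_n,\quad n\ge1.\end{cases} \tag{1.3}$$
The limit they obtain is the same as Tian's. Related two-step methods were treated by Jung [6], for resolvents in Banach spaces under smoothness assumptions, and by Dinis and Pinto [5] in CAT(0) spaces. There too the limit does not depend on $\beta_n$.

For general norms, the sharp results of Cominetti, Soto and Vaisman [4], Bravo and Cominetti [2], and Bravo, Cominetti and Lee [3] concern the residual $\|x_n-Sx_n\|$ rather than the limit. Limits for the supremum norm are studied in the theory of stochastic games. Vigeral [12] showed that they may fail to exist in finite dimensions. Ziliotto [15] proved a Tauberian theorem that links explicit schemes with steps $1/n$ to implicit ones.

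In this paper we ask: *can the relaxation step in (1.3) change the limit, and by how much?* We assume

(C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $K:=\sup_n|1/\alpha_{n+1}-1/\alpha_n|<\infty$;

(C2) $\beta_n\in[0,1]$ and $\beta_n\to\beta\in[0,1)$.

Condition (C1) is stronger than the conditions on $\{\alpha_n\}$ in [9], and it covers $\alpha_n=(n+1)^{-\theta}$ for $0<\theta\le1$. Condition (C2) is weaker than the condition on $\{\beta_n\}$ in [9].

Theorem 3.1 gives inequalities between the limits for two values of $\beta$. Theorem 3.2 shows that, for constant $f$ and finitely many values of $\beta$, these are the only restrictions on the distances, up to an arbitrarily small change in the distances to the anchor. Two sharp bounds follow. We then show that the limit can move precisely in the nonsmooth spaces, and we identify the possible sets of parameters for which the method converges.

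We take from [2, 4] the idea of estimating nonexpansive iterations by coupled Markov chains and of realizing transport metrics in $\ell_\infty$. Lemma 2.2 adapts the argument of [15]. To our knowledge, the dependence of the limit on $\beta$ has not been studied before.

## 2. PRELIMINARIES

For $t\in(0,1)$ and $\beta\in[0,1]$, put
$$M_\beta=(1-\beta)I+\beta S,\qquad \Psi_{t,\beta}=M_\beta\circ\big(tf+(1-t)S\big).$$
Thus (1.3) is $x_{n+1}=\Psi_{\alpha_n,\beta_n}x_n$. The mapping $\Psi_{t,\beta}$ is a contraction with coefficient $1-(1-\rho)t$. Hence there are unique points $x=x(t,\beta)$ and $y=y(t,\beta)$ of $C$ with
$$y=tf(x)+(1-t)Sx,\qquad x=(1-\beta)y+\beta Sy, \tag{2.1}$$
and
$$\|z-x(t,\beta)\|\le\frac{\|z-\Psi_{t,\beta}z\|}{(1-\rho)t},\quad z\in C. \tag{2.2}$$
Let $\Lambda$ be the set of $\beta\in[0,1)$ for which the norm limit
$$q_\beta=\lim_{t\to0}x(t,\beta)$$
exists. Fix $p\in Fix(S)$ and put $L=2\|f(p)-p\|/(1-\rho)$.

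**Lemma 2.1.** *Let $\beta<1$, $x=x(t,\beta)$ and $y=y(t,\beta)$. Then $\|x-p\|\le L/2$, and for $s\in(0,1)$, $\lambda\in[0,1]$,*
$$\|\Psi_{s,\lambda}x-x\|\le L|s-t|+\frac{Lt\,|\lambda-\beta|}{1-\beta}. \tag{2.3}$$
*If $\beta\in\Lambda$, then $q_\beta\in Fix(S)$, and $x,y,Sx,Sy$ all tend to $q_\beta$ as $t\to0$.*

*Proof.* We have
$$\|x-p\|\le\|y-p\|\le(1-(1-\rho)t)\|x-p\|+t\|f(p)-p\|.$$
So $x$, $Sx$ and $f(x)$ lie within $L/2$ of $p$, and $\|f(x)-Sx\|\le L$. Next,
$$\|y-Sy\|\le\|y-Sx\|+\|x-y\|\le tL+\beta\|y-Sy\|.$$
Hence $\|y-Sy\|\le tL/(1-\beta)$, which gives the last assertion. Finally,
$$\Psi_{s,\lambda}x=M_\lambda\big(y+(s-t)(f(x)-Sx)\big),\qquad \|M_\lambda y-x\|=|\lambda-\beta|\,\|y-Sy\|.$$
Since $M_\lambda$ is nonexpansive, (2.3) follows. □

**Lemma 2.2.** *Assume (C1) and (C2), and let $x_1\in C$. The sequence (1.3) converges strongly if and only if $\beta\in\Lambda$. Its limit is then $q_\beta$.*

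*Proof.* The sequence is bounded, since $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,L/2\}$. Fix $0<\varepsilon\le1/(2K)$. For large $n$, put $t=\alpha_n$, $z_n=x(t,\beta)$ and $N=\lfloor\varepsilon/t\rfloor$. Since $1/\alpha_n\le1/\alpha_1+Kn$, we have $n-N\to\infty$.

For $n-N\le k\le n$ we have $|1/\alpha_k-1/t|\le K\varepsilon/t$. Thus $t/2\le\alpha_k\le2t$ and $|\alpha_k-t|\le2K\varepsilon t$. By (2.3),
$$\|x_{k+1}-z_n\|\le\Big(1-\frac{(1-\rho)t}2\Big)\|x_k-z_n\|+Lt\Big(2K\varepsilon+\frac{|\beta_k-\beta|}{1-\beta}\Big).$$
Iterating $N$ times gives
$$\|x_n-z_n\|\le e^{-(1-\rho)\varepsilon/2}\|x_{n-N}-z_n\|+2KL\varepsilon^2+o(1).$$
Suppose that one of $\{x_n\}$, $\{z_n\}$ converges to $q$. Let $\ell$ be the upper limit of the distances from the other sequence to $q$. Then
$$(1-e^{-(1-\rho)\varepsilon/2})\,\ell\le2KL\varepsilon^2,$$
and $\varepsilon\to0$ gives $\ell=0$.

Finally, $\alpha_{n+1}/\alpha_n\to1$, so there are indices $n(t)\to\infty$ with $\alpha_{n(t)}/t\to1$ as $t\to0$. By (2.2) and (2.3), $z_{n(t)}-x(t,\beta)\to0$. So $z_n\to q$ if and only if $x(t,\beta)\to q$. □

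Thus every statement below about $\Lambda$ and $q_\beta$ is a statement about (1.3) under (C1) and (C2). In particular, $q_0$ is the limit of (1.1).

**Lemma 2.3.** *Let $Y$ be a finite-dimensional normed space, $A$ a linear operator on $Y$ with $\|A\|\le1/2$, and $g:Y\to\mathbb R$ a Lipschitz function with $g(0)=0$. Suppose that*
$$S(r,\sigma)=(r+g(\sigma),A\sigma)$$
*is nonexpansive for some norm on $\mathbb R\times Y$, and let $f\equiv(0,v)$. Let $\xi,\eta\in Y$ solve $\eta=v+A\xi$, $\xi=(1-\beta)\eta+\beta A\eta$. Then, as $t\to0$,*
$$x(t,\beta)=\Big(\frac{g(t\xi)+\beta g(t\eta)}t,\,0\Big)+o(1).$$

*Proof.* Write $x(t,\beta)=(r,\xi_t)$ and $y(t,\beta)=(r',\eta_t)$. By (2.1),
$$\eta_t=tv+(1-t)A\xi_t,\qquad \xi_t=(1-\beta)\eta_t+\beta A\eta_t.$$
Since $\|A((1-\beta)I+\beta A)\|\le1/2$, we get $\xi_t=t\xi+O(t^2)$ and $\eta_t=t\eta+O(t^2)$. Also $r'=(1-t)(r+g(\xi_t))$ and $r=r'+\beta g(\eta_t)$. Hence $tr=(1-t)g(\xi_t)+\beta g(\eta_t)$, and the claim follows. □

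Let $(\Omega,d)$ be a pseudometric space. For finitely supported probability measures $\mu,\mu'$ on $\Omega$, let $T_d(\mu,\mu')$ be the least expected value of $d$ over all couplings of $\mu$ and $\mu'$.

**Lemma 2.4.** [7, 13] *Every real 1-Lipschitz function on a subset of $\Omega$ has a 1-Lipschitz extension to $\Omega$. Moreover,*
$$T_d(\mu,\mu')=\sup\Big\{\int\varphi\,d\mu-\int\varphi\,d\mu':\ \varphi:\Omega\to\mathbb R\text{ is 1-Lipschitz}\Big\}.$$
*In particular, $T_d$ is a pseudometric.*

## 3. MAIN RESULTS

We first define the coefficients of our inequalities. For $0\le\lambda<\beta<1$, put
$$m=\frac{\beta-\lambda}{1-\beta\lambda},\qquad \pi_{00}=1,\quad\pi_{10}=m,\quad\pi_{01}=\lambda m,\quad\pi_{11}=\lambda,$$
$$w_0=1-\beta,\qquad w_0'=1-\lambda,\qquad w_1=w_1'=1.$$
For $a>0$, with sums over $i,j\in\{0,1\}$, let
$$U=\sum\pi_{ij}(w_i-aw_j')_+,\qquad V=\sum\pi_{ij}(aw_j'-w_i)_+,\qquad W=\sum\pi_{ij}\min\{w_i,aw_j'\}.$$

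**Theorem 3.1.** *Let $\lambda<\beta$ belong to $\Lambda$. Then, for every $a>0$,*
$$(U+V+W)\|q_\beta-q_\lambda\|\le U\|f(q_\beta)-q_\lambda\|+V\|f(q_\lambda)-q_\beta\|+W\|f(q_\beta)-f(q_\lambda)\|. \tag{3.1}$$
*In particular, if $f\equiv u$, then*
$$(U+V+W)\|q_\beta-q_\lambda\|\le U\|u-q_\lambda\|+V\|u-q_\beta\|. \tag{3.2}$$

*Proof.* For small $t$, put
$$z_0=x(t,\beta),\quad z_1=y(t,\beta),\quad z_0'=x(at,\lambda),\quad z_1'=y(at,\lambda).$$

Step 1. A coupling. By (2.1),
$$z_0=(1-\beta)Sz_0+\beta Sz_1+tw_0(f(z_0)-Sz_0),\qquad z_1=Sz_0+tw_1(f(z_0)-Sz_0).$$
The points $z_j'$ satisfy the same identities with $\lambda,at,w_j'$ in place of $\beta,t,w_i$. Consider the following stochastic matrix, with rows and columns ordered $00,10,01,11$:
$$Q=\begin{pmatrix}1-\beta&\beta-\lambda&0&\lambda\\ 1-\lambda&0&\lambda&0\\ 1-\beta&\beta&0&0\\ 1&0&0&0\end{pmatrix}.$$
Since $m=\beta-\lambda+\beta\lambda m$, we have $\pi Q=\pi$. For fixed $i,j$, write $b=tw_i$ and $b'=atw_j'$. Comparing coefficients gives
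$$\begin{aligned}z_i-z_j'={}&\sum_{k,l}Q_{ij,kl}(Sz_k-Sz_l')-\max\{b,b'\}(Sz_0-Sz_0')\\&+(b-b')_+(f(z_0)-Sz_0')+(b'-b)_+(Sz_0-f(z_0'))\\&+\min\{b,b'\}(f(z_0)-f(z_0')).\end{aligned}$$

Step 2. Passage to the limit. Put $D_{ij}=\|z_i-z_j'\|$. Since $Q_{ij,00}\ge1-\beta$, the total coefficient of $Sz_0-Sz_0'$ above is positive for small $t$. The triangle inequality, nonexpansiveness and Lemma 2.1 yield
$$\begin{aligned}D_{ij}\le{}&\sum_{k,l}Q_{ij,kl}D_{kl}-\max\{b,b'\}\|q_\beta-q_\lambda\|+(b-b')_+\|f(q_\beta)-q_\lambda\|\\&+(b'-b)_+\|f(q_\lambda)-q_\beta\|+\min\{b,b'\}\|f(q_\beta)-f(q_\lambda)\|+o(t).\end{aligned}$$
Multiply by $\pi_{ij}$ and sum. The terms containing $D$ cancel because $\pi Q=\pi$. Dividing by $t$ and letting $t\to0$ proves (3.1). □

Only the four values $a=w_i/w_j'$ need to be tested in (3.2). Indeed, the right side minus the left side is affine in $a$ between consecutive such values. It is nonincreasing below the smallest one, and its quotient by $a$ is nondecreasing above the largest one.

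We now prove the converse.

**Theorem 3.2.** *Let $B\subset[0,1)$ be finite and nonempty. Let $d$ be a pseudometric on $B\cup\{*\}$ such that*
$$(U+V+W)\,d(\beta,\lambda)\le U\,d(*,\lambda)+V\,d(*,\beta) \tag{3.3}$$
*for all $\lambda<\beta$ in $B$ and all $a>0$. Let $\varepsilon>0$. Then there are a set $\Gamma$, a closed convex set $C\subset\ell_\infty(\Gamma)$ of diameter at most $\varepsilon+\max d$, a nonexpansive $S:C\to C$ with a fixed point, and an anchor $u\in C$, such that $B\subset\Lambda$ and*
$$\|q_\beta-q_\lambda\|=d(\beta,\lambda),\qquad\|u-q_\beta\|=d(*,\beta)+\varepsilon,\qquad\beta,\lambda\in B.$$

*Proof.* Put $\Delta=\varepsilon+\max d$. Let $n\ge2$ be an integer, to be chosen in Step 3, and let
$$\Omega=\{*\}\cup\big(B\times[0,n^{-2}]\times\{0,1\}\big).$$
Write $[\omega]$ for the point mass at $\omega$. To each $\omega\ne*$ attach a probability measure $P_\omega$, modelled on (2.1):
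$$P_{(\beta,t,1)}=t[*]+(1-t)[(\beta,t,0)],\qquad P_{(\beta,t,0)}=(1-\beta)P_{(\beta,t,1)}+\beta[(\beta,t,1)]. \tag{3.4}$$

Step 1. A sequence of pseudometrics. For $\omega=(\beta,t,i)$ and $\omega'=(\lambda,s,j)$, define
$$d_0(\omega,\omega')=d(\beta,\lambda),\qquad d_{k+1}(\omega,\omega')=\max\{d_0(\omega,\omega'),\,T_{d_k}(P_\omega,P_{\omega'})\}.$$
For every $k$, put $d_k(*,\omega)=d_k(\omega,*)=d(*,\beta)+\varepsilon$ and $d_k(*,*)=0$.

Clearly $d_0$ is a pseudometric. If $d_k$ is one, then $d_{k+1}$ is a pseudometric on $\Omega\setminus\{*\}$. The triangle inequalities involving $*$ follow from $d_{k+1}\ge d_0$ and $T_{d_k}(P_\omega,[*])\le d_0(\omega,*)$. By induction, all $d_k$ are pseudometrics, $d_k\le d_{k+1}\le\Delta$, and
$$d_k((\beta,t,i),(\beta,0,j))\le kt\Delta. \tag{3.5}$$
For (3.5), use any coupling and note that $P_{(\beta,t,i)}$ gives mass at most $t$ to $*$.

Our aim is to show that, for large $n$,
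$$T_{d_{n-1}}(P_\omega,P_{\omega'})\ge d_0(\omega,\omega')\quad\text{for all }\omega,\omega'\ne*. \tag{3.6}$$
This is trivial if $\beta=\lambda$, so by symmetry let $\lambda<\beta$.

Step 2. A lower bound for the transport cost. Define a Markov chain $(\omega_k,\omega_k')$, $0\le k\le n$, starting at $(\omega,\omega')$. Once either component equals $*$, the pair is frozen. Otherwise the next pair is drawn from a coupling of $P_{\omega_k}$ and $P_{\omega_k'}$ that is optimal for $d_{n-k-1}$. By the definition of the pseudometrics, $\mathbb E\,d_{n-k}(\omega_k,\omega_k')$ is nonincreasing in $k$. Therefore
$$T_{d_{n-1}}(P_\omega,P_{\omega'})=\mathbb E\,d_{n-1}(\omega_1,\omega_1')\ge\mathbb E\,d_0(\omega_n,\omega_n').$$

Put $R=d_0(*,\omega)$, $R'=d_0(*,\omega')$ and $D=d(\beta,\lambda)$. Suppose that the pair is not frozen and that its last coordinates are $(i,j)$. Its components move to $*$ with probabilities $b=tw_i$ and $b'=sw_j'$. Both do so with some probability $h\le\min\{b,b'\}$. The expected increment of $d_0$ is
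$$b(R'-D)+b'(R-D)-h(R+R'-D).$$
Since $R+R'\ge D$, this is at least
$$\begin{aligned}G_{ij}(t,s)&:=b(R'-D)+b'(R-D)-(R+R'-D)\min\{b,b'\}\\&=(b-b')_+R'+(b'-b)_+R-\max\{b,b'\}D.\end{aligned}$$
Let $\nu_{ij}$ be the expected number of times $k<n$ at which the pair is not frozen and has last coordinates $(i,j)$. Then
$$T_{d_{n-1}}(P_\omega,P_{\omega'})\ge D+\sum\nu_{ij}G_{ij}(t,s). \tag{3.7}$$

The probability of freezing by time $n$ is at most $2/n$, so $n-2\le\sum\nu_{ij}\le n$. A last coordinate $1$ can be reached only from $0$. This happens with probability $\beta$ in the first component and $\lambda$ in the second. Allowing for the initial time, the final time and the freezing step, we get
$$|\nu_{10}+\nu_{11}-\beta(\nu_{00}+\nu_{01})|\le2,\quad|\nu_{01}+\nu_{11}-\lambda(\nu_{00}+\nu_{10})|\le2,\quad\nu_{11}\le\lambda\nu_{00}+1. \tag{3.8}$$

Step 3. Inequality (3.6) holds for all large $n$. Suppose not. Since $B$ is finite, it fails for infinitely many $n$ with the same $\lambda<\beta$. For these $n$ the sum in (3.7) is negative, so $t+s>0$. Along a subsequence, $\nu/n$ tends to a probability vector $\mu$, and $(t,s)/(t+s)$ tends to some $(\bar t,\bar s)$. Write $\bar G_{ij}=G_{ij}(\bar t,\bar s)$. By homogeneity,
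$$\sum\mu_{ij}\bar G_{ij}\le0. \tag{3.9}$$
By (3.8),
$$\mu_{10}+\mu_{11}=\beta(\mu_{00}+\mu_{01}),\qquad\mu_{01}+\mu_{11}=\lambda(\mu_{00}+\mu_{10}),\qquad\mu_{11}\le\lambda\mu_{00}.$$
The probability vector $\bar\pi=\pi/\sum\pi_{ij}$ satisfies all three relations with equality. The first two determine the marginals. Hence, for some real $\theta$, we have $\mu_{ij}=\bar\pi_{ij}-\theta$ if $i=j$ and $\mu_{ij}=\bar\pi_{ij}+\theta$ if $i\ne j$. The third relation gives $\theta\ge0$.

For $b_0\le b_1$ and $b_0'\le b_1'$ one has
$$\min\{b_0,b_0'\}+\min\{b_1,b_1'\}\ge\min\{b_0,b_1'\}+\min\{b_1,b_0'\}.$$
Thus $\bar G_{01}+\bar G_{10}\ge\bar G_{00}+\bar G_{11}$. Consequently,
$$\sum\mu_{ij}\bar G_{ij}\ge\sum\bar\pi_{ij}\bar G_{ij}\ge\varepsilon\sum\bar\pi_{ij}|\bar tw_i-\bar sw_j'|.$$
The second inequality is (3.3) with $a=\bar s/\bar t$, and it extends to $\bar s\bar t=0$ by continuity. The last sum is positive: $\bar\pi_{00}$ and $\bar\pi_{10}$ are positive, and $\bar t(1-\beta)=\bar s(1-\lambda)=\bar t$ would force $\bar t=\bar s=0$. This contradicts (3.9).

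Step 4. The mapping. Fix $n$ satisfying (3.6). For $\omega,\omega'\ne*$,
$$d_n(\omega,\omega')=T_{d_{n-1}}(P_\omega,P_{\omega'})\le T_{d_n}(P_\omega,P_{\omega'}). \tag{3.10}$$
Let $\Gamma$ be the set of 1-Lipschitz functions $\varphi$ on $(\Omega,d_n)$ with $\varphi(*)=0$, and let
$$C=\prod_{\varphi\in\Gamma}[\inf\varphi,\sup\varphi]\subset\ell_\infty(\Gamma).$$
This set is closed and convex, with diameter at most $\Delta$. For a finitely supported probability measure $\mu$ on $\Omega$, put $J\mu=(\int\varphi\,d\mu)_{\varphi\in\Gamma}\in C$. The map $J$ is affine, and $\|J\mu-J\mu'\|=T_{d_n}(\mu,\mu')$ by Lemma 2.4.

By (3.10), the assignment $JP_\omega\mapsto J[\omega]$ is well defined and nonexpansive. Extend each coordinate by Lemma 2.4 and truncate it to $[\inf\varphi,\sup\varphi]$. This gives a nonexpansive $S:C\to C$ with $S(JP_\omega)=J[\omega]$.

Take $u=J[*]$. By (3.4), the points $x=JP_{(\beta,t,0)}$ and $y=JP_{(\beta,t,1)}$ solve (2.1) for $\beta\in B$ and $0<t\le n^{-2}$. By (3.4) and (3.5), both $x$ and $Sx$ tend to $J[(\beta,0,0)]$ as $t\to0$. So this point is fixed by $S$ and equals $q_\beta$. The measures $P_{(\beta,0,i)}$ give no mass to $*$, so $d_n=d_0$ on $*$ together with the points having $t=0$. The distances are therefore as stated. □

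Theorems 3.1 and 3.2 together say the following. For fixed finite $B$, consider the distances among $u$ and the points $q_\beta$, $\beta\in B$, over all $X,C,S,u$ with $B\subset\Lambda$. The closure of this set of pseudometrics is exactly the polyhedral cone of pseudometrics satisfying (3.3).

The case $\lambda=0$ compares the relaxed method with the unrelaxed one.

**Corollary 3.3.** *If $0,\beta\in\Lambda$, then*
$$\|q_\beta-q_0\|\le\frac{\beta^2}{1-\rho}\|f(q_0)-q_0\|. \tag{3.11}$$
*On $C=\ell_\infty^3$, let*
$$S(z_1,z_2,z_3)=(\max\{z_1,z_2\},\,z_3,\,\max\{z_1,z_2\}),\qquad f(z)=(0,1,-1)+\rho z.$$
*Then $\Lambda=[0,1)$ and $q_\beta=\frac{\beta^2}{1-\rho}(1,1,1)$. So equality holds in (3.11) for every $\beta$.*

*Proof.* For $\beta>0$, $\lambda=0$ and $a=1-\beta$ we have $(U,V,W)=(\beta^2,0,1-\beta^2)$. With $D=\|q_\beta-q_0\|$, inequality (3.1) gives
$$D\le\beta^2\big(\|f(q_0)-q_0\|+\rho D\big)+(1-\beta^2)\rho D,$$
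which is (3.11).

In the example, $S$ is nonexpansive, positively homogeneous, and commutes with translations along $e=(1,1,1)$. Put $q=\beta^2e/(1-\rho)$ and
$$\xi=(0,\,-2\beta^2,\,\beta-1),\qquad\eta=(-\beta^2,\,\beta-\beta^2,\,-1-\beta^2).$$
Then $S\xi=(0,\beta-1,0)$ and $S\eta=(\beta-\beta^2,-1-\beta^2,\beta-\beta^2)$. Hence
$$\eta=f(q)-q+S\xi,\qquad\xi=(1-\beta)\eta+\beta S\eta.$$
It follows that $\Psi_{t,\beta}(q+t\xi)=q+t\xi+O(t^2)$. By (2.2), $x(t,\beta)\to q$. □

**Corollary 3.4.** *If $C$ is bounded, $f$ is constant and $0,\beta\in\Lambda$, then*
$$\|q_\beta-q_0\|\le\min\Big\{\beta^2,\frac\beta{1+\beta}\Big\}\operatorname{diam}C.$$
*For each $\beta\in(0,1)$, this is the best constant valid in all Banach spaces. The two expressions cross at $\beta=(\sqrt5-1)/2$.*

*Proof.* For $\lambda=0$, the values to be tested in (3.2) are $a=1-\beta$ and $a=1$. They give $(U,V,W)=(\beta^2,0,1-\beta^2)$ and $(0,\beta,1)$, and hence the bound. For sharpness, apply Theorem 3.2 with $B=\{0,\beta\}$, $d(*,0)=d(*,\beta)=1$ and $d(0,\beta)=\min\{\beta^2,\beta/(1+\beta)\}$, and let $\varepsilon\to0$. □

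Next we identify the spaces in which the limit can move. The implication (I)⇒(II) is the usual variational inequality argument; compare [14].

**Theorem 3.5.** *For a real Banach space $X$, the following are equivalent:*

(I) *$X$ is smooth;*

(II) *for all $C\subset X$, $S$ and $f$, the map $\beta\mapsto q_\beta$ is constant on $\Lambda$.*

*If $X$ is not smooth, then (II) fails for an example with $C=X$, constant $f$ and $\Lambda=[0,1)$.*

*Proof.* Assume (I), and suppose $q_\beta\ne q_\lambda$. For $x,y$ as in (2.1),
$$\|Sx-q_\lambda\|\le\|x-q_\lambda\|\le\|y-q_\lambda\|.$$
So the convex function $r\mapsto\|Sx+r(f(x)-Sx)-q_\lambda\|$ is nondecreasing on $[t,\infty)$. Letting $t\to0$ gives
$$\|q_\beta-q_\lambda+r(f(q_\beta)-q_\beta)\|\ge\|q_\beta-q_\lambda\|,\quad r>0.$$
Let $j$ be the derivative of the norm at $q_\beta-q_\lambda$. Then $j(f(q_\beta)-q_\beta)\ge0$, and by symmetry $j(f(q_\lambda)-q_\lambda)\le0$. Hence
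$$\|q_\beta-q_\lambda\|\le j(f(q_\beta)-f(q_\lambda))\le\rho\|q_\beta-q_\lambda\|,$$
a contradiction.

Now let $X$ be nonsmooth. Some unit vector $e$ has two distinct norming functionals, which we write as $\varphi+\psi$ and $\varphi-\psi$. Then $\varphi(e)=1$, $\psi(e)=0$ and $|\varphi(z)|+|\psi(z)|\le\|z\|$ for all $z$. Choose $v$ with $\varphi(v)=0$ and $\psi(v)=1$, and put $\kappa=1/(2\|v\|)\le1/2$. Define
$$Sz=\big(\varphi(z)+\tfrac12|\psi(z)|\big)e-\kappa\psi(z)v,\qquad f\equiv v.$$
Then $S0=0$ and $\|Sz-Sz'\|\le|\varphi(z-z')|+|\psi(z-z')|\le\|z-z'\|$.

Lemma 2.3 applies in the plane spanned by $e$ and $v$, with $A=-\kappa$ and $g(\sigma)=|\sigma|/2$. Here
$$\eta=\frac1{(1+\kappa)(1-\beta\kappa)},\qquad\xi=(1-\beta-\beta\kappa)\eta,\qquad\xi+\beta\eta=\frac1{1+\kappa}.$$
So $\Lambda=[0,1)$ and $q_\beta=\frac12(|\xi|+\beta\eta)e$. This differs from $q_0$ whenever $\xi<0$, that is, for $\beta>1/(1+\kappa)$. □

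The relaxation step can also create or destroy convergence.

**Theorem 3.6.** *The set $\Lambda$ is always relatively closed in $[0,1)$. Conversely, every relatively closed $E\subset[0,1)$ equals $\Lambda$ for some nonexpansive $S:\ell_1^3\to\ell_1^3$ with a fixed point and some constant $f$.*

*Proof.* By (2.2) and (2.3),
$$\|x(t,\lambda)-x(t,\beta)\|\le\frac{L|\lambda-\beta|}{(1-\rho)(1-\beta)}\quad\text{for all }t\in(0,1).$$
If $\beta<1$ is a limit of points of $\Lambda$, then $x(t,\beta)$ is therefore Cauchy as $t\to0$. So $\beta\in\Lambda$.

For the converse, use Lemma 2.3 with $Y=\ell_1^2$, $A(\sigma_1,\sigma_2)=(0,\sigma_1/2)$ and $v=(1,0)$. Then
$$\eta_\beta=\Big(1,\frac{1-\beta}2\Big),\qquad\xi_\beta=\Big(1-\beta,\frac{1-\beta+\beta^2}2\Big).$$
The ratio $2\sigma_2/\sigma_1$ equals $1-\beta$ at $\eta_\beta$ and $1+\beta^2/(1-\beta)$ at $\xi_\beta$. These functions of $\beta$ are homeomorphisms of $[0,1)$ onto $(0,1]$ and $[1,\infty)$, respectively. Let $Z$ be the closure of the union of $\{0\}$ and the rays through $\eta_\beta$ and $\xi_\beta$, for $\beta\in E$. Since $E$ is relatively closed,
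$$c(\beta):=\operatorname{dist}(\xi_\beta,Z)+\beta\operatorname{dist}(\eta_\beta,Z)$$
vanishes exactly on $E$.

Put $\chi(r)=\sin\sqrt{1+|\log r|}$ for $r>0$, and
$$g(\sigma)=\tfrac13\operatorname{dist}(\sigma,Z)\,\chi(\|\sigma\|),\qquad g(0)=0.$$
We have $\operatorname{dist}(\sigma,Z)\le\|\sigma\|$ and $|\chi(r)-\chi(r')|\le|r-r'|/(2\min\{r,r'\})$. Hence $g$ is $\frac12$-Lipschitz, and $S(r,\sigma)=(r+g(\sigma),A\sigma)$ is nonexpansive on $\ell_1^3$ and fixes $0$.

For each $r>0$, $\chi(rt)-\chi(t)\to0$ as $t\to0$. Lemma 2.3 therefore gives
$$x(t,\beta)=\big(\tfrac13c(\beta)\chi(t),\,0\big)+o(1).$$
Since $\chi$ has no limit at $0$, we conclude that $\Lambda=E$. □

**Remark 3.7.** Assume (C1) and (C2). With $E=\{0\}$, Halpern's iteration converges while (1.3) diverges for every $\beta\in(0,1)$. With $E=\{1/2\}$, the method converges only for $\beta=1/2$.

**Remark 3.8.** These effects do not occur for the more common relaxation, which replaces $S$ in (1.1) by $M_\beta$ with $0<\beta<1$. The equation $z=tf(z)+(1-t)M_\beta z$ is equivalent to $z=sf(z)+(1-s)Sz$ with $s=t/(t+(1-t)\beta)$. By Lemma 2.2, under (C1) that relaxation changes neither convergence nor the limit in any Banach space.
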